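# Stochastic Gradient Descent for Least Squares over Factorized Joins

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Batch gradient descent for least squares can be computed over a factorized join without listing the join tuples. We ask whether the same holds for an epoch of stochastic gradient descent, which changes the model after every tuple. We consider a constant learning rate and tuples visited in lexicographic order, which includes the order of a nested-loop join.

We show that the model returned by an epoch can be computed without visiting the tuples. The following bounds count real arithmetic operations, omitting logarithmic factors and polynomial factors in the query size and the number of features. For a nested-loop join of $k$ relations in a database $\mathbf D$, the exact result costs $|\mathbf D|^{\lceil k/2\rceil}$, which is linear for two relations. For $m$ tuples with an order-preserving factorization $E$, it costs $\sqrt{|E|m}$, and only $|E|$ if all features are one-hot encoded. For normalized data and learning rate $\alpha\le1$, a high-precision result costs $|E|+|E|^{2/3}(\alpha m)^{1/3}$.

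In contrast to the batch case, the dependence on the flat size cannot be removed under standard assumptions. When the query and the number of features are part of the input, approximating one epoch to constant error is PSPACE-complete, already for path joins with normalized data.

## 1. INTRODUCTION

Training data is often the result of a join, and the join can be far larger than the database. Schleich, Olteanu, and Ciucanu [18] showed that least squares regression need not pay for this growth. Batch gradient descent reads the data only through a matrix of cofactors, and one pass over a factorized join computes this matrix.

Many systems instead train by stochastic gradient descent (SGD), implemented as an aggregate that updates the model once per tuple of a scan [9]. The model they return after a given number of epochs is generally not the least squares optimum. An optimizer that pushes this aggregate past a join must therefore reproduce the SGD iterate itself. There are three obstacles: (1) every step reads the model written by the previous step; (2) the steps do not commute, so the cofactors do not determine the result; and (3) a shared fragment of the factorization has a different effect each time it is used. An epoch is accordingly treated as costing a scan of the flat join, which is an argument made for batch methods [1].

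This paper asks whether that scan is necessary, and shows that it is not. While SGD runs through a fragment of the factorization, the values above the fragment stay fixed. However many features they contain, they affect the dynamics of the fragment through a single number, their squared norm. Every fragment thus has a summary that is a matrix of *univariate* polynomials.

For the squared loss, a constant learning rate, and lexicographic order, we obtain the following results. Operation counts follow the conventions of the abstract.

- **Exact epochs** (Theorem 3.2). An epoch over a nested-loop join of $k$ relations costs $|\mathbf D|^{\lceil k/2\rceil}$, although the join may have order $|\mathbf D|^k$ tuples. An epoch over an ordered factorization $E$ of $m$ tuples costs $\sqrt{|E|m}$. It costs $|E|$ for one-hot or bounded integer features.
- **High-precision epochs** (Theorem 3.4). For normalized data, the cost is $|E|+|E|^{2/3}(\alpha m)^{1/3}$, with polylogarithmic dependence on the inverse error.
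- **Hardness** (Theorem 3.5). For path joins with an unbounded number of relations and features, a constant-error approximation of one epoch is PSPACE-complete. Under the Exponential Time Hypothesis, some positive power of $m$ is unavoidable. On the same inputs the cofactor matrix takes polynomial time.

To our knowledge, these are the first algorithms that compute an SGD epoch over a join in a number of operations sublinear in the join size. They allow any shuffle of the input relations. They do not cover an arbitrary shuffle of the flat join, whose description alone is as long as the join.

## 2. ORDERED FACTORIZATIONS: A PRIMER

Let $Q=R_1\bowtie\dots\bowtie R_k$ be a natural join with variables $A_1,\dots,A_\nu$ over ordered domains. The training list is $Q(\mathbf D)$ sorted lexicographically by $A_1,\dots,A_\nu$. Its length is $m\ge1$.

The variable order is a *nested-loop order* if it lists the variables of $R_1$, then the new variables of $R_2$, and so on. If each relation has a row identifier that comes first among its new variables, this is the order in which nested loops over the stored relations produce the join.

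An *ordered factorization* $E$ is a rooted directed acyclic graph whose nodes denote lists. There are three kinds of nodes:

- $\langle\rangle$ is the list containing the empty tuple;
- $\langle A{:}a\rangle\times F$ prefixes the value $a$ to every tuple of $F$;
- $F\cup G$ is the list $F$ followed by the list $G$.

Each path from the root to $\langle\rangle$ meets $A_1,\dots,A_\nu$ in order and spells one tuple. We write $|E|$ for the number of nodes and $h$ for the largest number of nodes on a path.

**EXAMPLE 2.1.** Consider $R_1(Z,A,Y)\bowtie R_2(Z,B)$, where the key $z$ occurs with $(a_1,y_1),(a_2,y_2)$ in $R_1$ and with $b_1,b_2,b_3$ in $R_2$. Omitting $\langle\rangle$, the six join tuples are represented by

$$\langle z\rangle\times\big(\langle a_1\rangle\times\langle y_1\rangle\times F\ \cup\ \langle a_2\rangle\times\langle y_2\rangle\times F\big),\qquad F=(\langle b_1\rangle\cup\langle b_2\rangle)\cup\langle b_3\rangle .$$

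The node $F$ is stored once. $\square$

For a join, we take $E$ to be the factorization with caching over the path-shaped d-tree $A_1,\dots,A_\nu$ [16, 18]. Here $key(A_i)$ consists of the earlier variables that share a relation with one of $A_i,\dots,A_\nu$. There is one union of $A_i$-values for each tuple of $\pi_{key(A_i)}Q(\mathbf D)$, and one $A_i$-value for each tuple of $\pi_{key(A_i)\cup\{A_i\}}Q(\mathbf D)$. We turn each union into a balanced binary tree, so $h=O(\nu\log|\mathbf D|)$.

Throughout, $\tilde O$ hides factors polynomial in the query size, in $\log|\mathbf D|$, and in $\log(1/\varepsilon)$ when an error $\varepsilon$ is given.

**PROPOSITION 2.2** ([16])**.** *If every set $key(A_i)\cup\{A_i\}$ is covered by the variables of at most $w$ relations, then $E$ can be computed in time $\tilde O(|\mathbf D|^w)$.*

Suppose the variable order is a pre-order traversal of a branching d-tree $\Delta$. A variable in $key(A_i)$ precedes $A_i$ and is a $\Delta$-ancestor of some $A_j$ with $j\ge i$, so it is a $\Delta$-ancestor of $A_i$. Hence $|E|$ is at most a constant times the size of the factorization over $\Delta$ without caching. It can exceed the size with caching, so our bounds are not in terms of fractional hypertree width.

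Let $\mathrm{in}(g)$ count the paths from the root to a node $g$, and let $\mathrm{out}(g)$ be the length of the list $g$. Counting incidences between nodes and complete paths gives

$$\sum_g \mathrm{in}(g)\,\mathrm{out}(g)\le hm. \tag{1}$$

## 3. GRADIENT EPOCHS OVER FACTORIZED JOINS

Each variable owns a block of the $n$ coordinates, and each of its values is encoded as a vector supported on that block. A numerical feature owns one coordinate, a one-hot feature owns several, and an identifier owns none. The intercept is a variable with a single value. We identify values with their vectors, so a tuple becomes their sum $x\in\mathbb R^n$, called a *row*.

As in [18], the label is a variable with one coordinate, whose parameter is fixed to $-1$. Write $\tilde x$ for $x$ with the label coordinate set to zero, and call $\|\tilde x\|^2$ the *weight* of $x$. All norms are Euclidean or operator norms.

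An SGD step is $\theta:=\theta-\alpha(\theta\cdot x)\tilde x$. One epoch over the rows $x^{(1)},\dots,x^{(m)}$ multiplies $\theta$ by

$$\mathrm{Epoch}=\big(I-\alpha\tilde x^{(m)}x^{(m)\top}\big)\cdots\big(I-\alpha\tilde x^{(1)}x^{(1)\top}\big).$$

Like the cofactor matrix, this matrix separates data access from convergence: any number of epochs follows from it by repeated squaring.

Our **first insight** is that the values above a node can be replaced by one scalar $s$. Extend the state to $(\sigma,u,\theta)\in\mathbb R^{n+2}$. Here $u$ stands for the contribution of those values to the residual, $s$ for their weight, and $\sigma$ accumulates scaled residuals. A row $b$ acts by

$$r=\alpha(u+\theta\cdot b),\qquad (\sigma,u,\theta):=(\sigma+r,\ u-sr,\ \theta-r\tilde b). \tag{2}$$

The *transfer matrix* $T_g(s)$ is the composition of these linear maps over the rows of $g$, in order. Its entries are polynomials in $s$ of degree at most $\mathrm{out}(g)$.

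**PROPOSITION 3.1.** *Transfer matrices obey the following rules.*

1. *Union: $T_{F\cup G}(s)=T_G(s)\,T_F(s)$.*
2. *Product: let $g=\langle A{:}a\rangle\times F$ and $(\sigma',u',\theta')=T_F(s+\|\tilde a\|^2)\,(0,\ u+\theta\cdot a,\ \theta)$. Then*
$$T_g(s)(\sigma,u,\theta)=(\sigma+\sigma',\ u-s\sigma',\ \theta'-\sigma'\tilde a).$$
3. *Root: $\mathrm{Epoch}$ is the $\theta$-block of $T_{\rm root}(0)$.*

Let $\Omega(g)$ be the set of total weights of the values strictly above $g$, over all paths from the root to $g$. Then $|\Omega(g)|\le\mathrm{in}(g)$. Put $W=\max_g|\Omega(g)|$.

We count arithmetic operations and comparisons on reals at unit cost. Theorem 3.4 also uses elementary functions to choose degrees and interpolation points.

**THEOREM 3.2.** *For any real data and any $\alpha$, the matrix $\mathrm{Epoch}$ can be computed exactly with*

1. *$\tilde O(n^3\sqrt{|E|m})$ operations, given $E$;*
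2. *$\tilde O(n^3W|E|)$ operations, given $E$;*
3. *$\tilde O(n^3|\mathbf D|^{\lceil k/2\rceil})$ operations, given $\mathbf D$, for any join of $k$ relations in a nested-loop order.*

If all features are one-hot encoded, then $W=1$. If they are integers in $[-B,B]$, then $W\le nB^2+1$. In both cases the labels are unrestricted.

Our **second insight** is that a stable learning rate makes the effective degree of $T_g$ about the square root of its algebraic degree. Call the input *normalized* if $0<\alpha\le1$ and every row has weight at most 1 and label in $[-1,1]$. Dividing all rows by $R$ and multiplying $\alpha$ by $R^2$ leaves $\mathrm{Epoch}$ unchanged. Up to scaling, normalization is therefore the usual condition $\alpha\|\tilde x\|^2\le1$ together with a bound on the labels.

Let $s_g=\max\Omega(g)$. The next proposition says that $T_g$ grows slowly near $[0,s_g]$ in the complex plane. Its exponent is quadratic in the distance $\eta$.

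**PROPOSITION 3.3.** *For normalized input, every node $g$, all real $\varphi$, and $0\le\eta\le1/2$,*

$$\big\|T_g\big(s_g\cos^2(\varphi+\mathrm i\eta)\big)\big\|\le 25m^2\exp\big(5\alpha\,\mathrm{out}(g)\,\eta^2\big).$$

**THEOREM 3.4.** *Given $E$ for normalized input and $0<\varepsilon<1/2$, a matrix within distance $\varepsilon$ of $\mathrm{Epoch}$ can be computed with $\tilde O\big(n^3(|E|+|E|^{2/3}(\alpha m)^{1/3})\big)$ operations.*

In particular, the cost is near-linear in $|E|$ whenever $\alpha\le|E|/m$. For larger rates, the dependence on $s$ can encode arbitrary polynomial-space computation.

**THEOREM 3.5.** *Let the input consist of a path join*

$$R_1(K_0,X_1,K_1)\bowtie\dots\bowtie R_k(K_{k-1},X_k,K_k)$$

*ordered by $K_0,X_1,K_1,\dots$, a database with normalized rational data in binary and all labels zero, and rational initial parameters with $\|\tilde\theta\|=1$. Let $\alpha=1$, and let $k$ and $n$ be unbounded. It is PSPACE-complete to distinguish whether one epoch takes $\tilde\theta$ to within $1/10$ of $\tilde\theta$ or to within $1/10$ of $-\tilde\theta$.*

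*Under the Exponential Time Hypothesis, there is a constant $c>0$ such that no algorithm does so in time $m^c$ times a polynomial in the input length.*

For these joins $|E|=O(|\mathbf D|)$. Sections 4 and 5 give the algorithms, and Section 6 gives the reduction. The remaining proofs are in the appendix.

## 4. S/EXACT: MIXING VALUES AND POLYNOMIALS

A node $g$ can be summarized by the values of $T_g$ on $\Omega(g)$ or by the polynomial $T_g$. The first is cheap near the root and the second is cheap near the leaves. Our algorithm **S** takes the cheaper one at each node.

**S** is parameterized by integers $d(g)\ge1$ that do not increase from parent to child. Call $g$ *early* if $|\Omega(g)|\le d(g)$ and *late* otherwise. The set $\Omega(g)$ contains a translate of the set of each parent. Hence all parents of an early node are early. The root is early because its set is $\{0\}$.

> **Algorithm S**
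>
> **Top-down.** If $g$ has a late parent, it is late. Otherwise compute $\Omega(g)$ from the sets of its parents by shifting, sorting, and removing duplicates, and classify $g$. For an early node let $\mathrm{Pts}(g)=\Omega(g)$. For a late node let $\mathrm{Pts}(g)$ consist of $d(g)+1$ interpolation points.
>
> **Bottom-up.** Compute a matrix for each $s\in\mathrm{Pts}(g)$ by Proposition 3.1. An early child supplies the required values by lookup. A late child interpolates its stored values and evaluates the interpolant, in one batch, at all points that its parents require. The node $\langle\rangle$ supplies its values directly from (2).
>
> **Output** the $\theta$-block of the matrix at the root.

**PROPOSITION 4.1.** *Algorithm **S** uses $\tilde O\big(n^3\sum_g\min\{|\Omega(g)|,\,d(g)+1\}\big)$ operations.*

Indeed, the minimum equals $|\mathrm{Pts}(g)|$. Every node has at most two outgoing edges. Thus at most $2\sum_g|\mathrm{Pts}(g)|$ numbers are merged on the way down, and at most that many matrices are requested on the way up. One application of Proposition 3.1 costs $O(n^3)$. Interpolating a polynomial of degree $d$ and evaluating it at $e$ points takes $(d+e)\,\mathrm{polylog}(d+e)$ operations [10, Ch. 10], and we do this for each matrix entry.

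The flavor **S/EXACT** sets $d(g)=\mathrm{out}(g)$ and interpolates at $0,\dots,d(g)$. Since $\deg T_g\le\mathrm{out}(g)$, all its values are exact.

**EXAMPLE 4.2.** Extend Example 2.1 to $N$ tuples per relation, with features $A,B$ and label $Y$. The epoch has $N^2$ steps. The matrix $T_F$ has degree at most $N$ and is built by balanced multiplication. One multipoint evaluation gives $T_F(a_1^2),\dots,T_F(a_N^2)$. Rules 1 and 2 combine these matrices into the epoch. The total cost is $\tilde O(N)$. $\square$

The exponent $\lceil k/2\rceil$ has a familiar source. We have $\det\mathrm{Epoch}=\prod_i(1-\alpha\|\tilde x^{(i)}\|^2)$. On a Cartesian product, this determinant vanishes exactly when $k$ weights, one from each relation, sum to $1/\alpha$. Thus **S/EXACT** answers a $k$-SUM question, and it computes the whole non-commutative product with the exponent of the classical meet-in-the-middle method [11].

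## 5. S/CHEB: REDUCING THE DEGREE

The flavor **S/CHEB** runs the same algorithm with

$$\lambda=\ln(1/\varepsilon)+h\ln(300m^3),\qquad d(g)=\min\Big\{\mathrm{out}(g),\ \Big\lceil3\sqrt{\lambda(\lambda+\alpha\,\mathrm{out}(g))}\Big\rceil\Big\}. \tag{3}$$

A late node uses the Chebyshev points $\frac{s_g}{2}\big(1+\cos\frac{j\pi}{d(g)}\big)$ for $0\le j\le d(g)$. They are distinct, because a late node has $|\Omega(g)|\ge2$ and hence $s_g>0$. One longest-path pass computes all $s_g$.

If $F$ is a child of a union $g$, then $s_g\le s_F$. If $g=\langle A{:}a\rangle\times F$, then $s_g+\|\tilde a\|^2\le s_F$. Every value requested from $F$ therefore lies in $[0,s_F]$, and the algorithm never extrapolates. Proposition 3.3 bounds the interpolation error on this interval.

**EXAMPLE 5.1.** For the Cartesian product of $k$ relations of size $N$ with normalized data, a scan takes $N^k$ steps. For fixed $n$, **S/EXACT** takes $\tilde O(N^{\lceil k/2\rceil})$ operations and **S/CHEB** takes $\tilde O(N^{(k+2)/3})$. $\square$

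## 6. ENCODING QUANTIFIED FORMULAS IN ONE EPOCH

With zero labels and a stable rate, no SGD step increases the norm of $\tilde\theta$, and every step that moves $\tilde\theta$ shrinks it. A long computation requires movement with almost no shrinkage. We first build an almost lossless rotation whose angle depends on $s$. We then read the bits of $s$ and compute with them.

In this section we omit the label coordinate and use $\alpha=1/4$ with rows of norm at most 2. Halving all features gives the same epoch with normalized data and $\alpha=1$. A *program* is a graph built from the three kinds of nodes in Section 2. Its list may repeat rows.

### 6.1 Rotations from Gradient Steps

Let $L\ge4$ be a power of 4 and let $P=2^L$. Rows have the form $(c,z)$. The *control part* $c$ consists of the intercept 1 and features $C_1,\dots,C_\ell$. The *work part* $z$ has coordinates $(p,i)$ for $p\in\{1,2,3\}$ and $1\le i\le L$.

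Define the isometry $\iota$ from $\mathbb R^3$ to the parameter space by letting $\iota\psi$ have control part zero and work coordinate $(p,i)$ equal to $\psi_p/\sqrt L$. A list of rows with epoch matrix $M$ *implements* a rotation $U$ with error $\delta$ if $\|M\iota-\iota U\|\le\delta$. All steps have norm at most 1. Concatenating lists therefore multiplies their rotations and adds their errors, even if their control parts differ.

For $p\ne q$ let $J_{pq}=e_qe_p^\top-e_pe_q^\top$ and $\mathrm{Rot}_{pq}(\varphi)=\exp(\varphi J_{pq})$. Put $\kappa=1/(LP^4)$.

**PROPOSITION 6.1.** *For all $p\ne q$ one can construct, in time polynomial in $L$, a program listing $2^{O(L)}$ work vectors of squared norm at most 2, with the following property. For every $c$ with $s=\|c\|^2\in[1,2]$, prefixing $c$ to these vectors implements $\mathrm{Rot}_{pq}(\kappa/s)$ with error $O(\kappa/P)$. The hidden constant is absolute.*

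Repeating this list $R$ times takes $O(\log R)$ further union nodes. For $t\ge0$, an integer $R\ge1$ with $|R\kappa-t|\le\kappa$ thus implements $\mathrm{Rot}_{pq}(t/s)$ with error $O((t+1)/P)$.

### 6.2 Reading Bits from the Weight

Let $\Lambda=\sqrt P$, which is a power of 4, and assume $\Lambda\ge4^{\ell+1}$. Encode bits $b_1,\dots,b_\ell$ by $C_j=b_j2^j/\sqrt\Lambda$. Then

$$s=1+N/\Lambda,\qquad N=\sum_j b_j4^j<4^{\ell+1}.$$

We use two kinds of *gates*.

- A *constant gate* takes $t=\varphi\in[0,\pi]$. Since $t/s=\varphi+O(N/\Lambda)$, it implements $\mathrm{Rot}_{pq}(\varphi)$ for every assignment of the bits. Exchanging $p$ and $q$ gives negative angles.
- A *reading gate* takes $t=\pi\Lambda/4^j$, a multiple of $2\pi$. Since $t/s=t-\pi N/4^j+O(N^2/\Lambda)$, it implements $G_j=\mathrm{Rot}_{23}(-\pi N/4^j)$.

Each gate has error $O(16^\ell/\Lambda)$, has $2^{O(L)}$ rows, and is a program of size polynomial in $L$.

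Write $H_e$ for the half-turn about the axis $e$, and let $H=H_{e_1}=\mathrm{Rot}_{23}(\pi)$. A sequence of gates *computes* a bit $f$ if the product of their ideal rotations is $H^f$. Conjugation by constant gates converts among $H^f$, $H_{e_2}^f$, $H_{e_3}^f$, and $H_{e_1+e_2}^f$. For a bit $b$ we have

$$\mathrm{Rot}_{23}(\varphi b)=\mathrm{Rot}_{23}(\varphi/2)\,H_{e_2}^{b}\,\mathrm{Rot}_{23}(-\varphi/2)\,H_{e_2}^{b}, \tag{4}$$

because conjugation by $H_{e_2}$ reverses rotations about $e_1$. The bits above position $j$ contribute multiples of $2\pi$ to the angle of $G_j$, so

$$H^{b_j}=G_j\prod_{i<j}\mathrm{Rot}_{23}\big(\pi4^{i-j}b_i\big). \tag{5}$$

Equations (4) and (5) compute $b_1,\dots,b_\ell$ in turn. The number $n_j$ of gates used for $b_j$ satisfies $n_j\le1+\sum_{i<j}(2n_i+6)$, so $n_j=2^{O(j)}$. The program has polynomial size because it shares the nodes for earlier bits.

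### 6.3 Connectives and Quantifiers

We use Barrington's commutator construction [2], in the form with involutions of Cosentino, Kothari, and Paetznick [8]:

$$H^{\neg f}=H\,H^f,\qquad H_{e_3}^{f\wedge f'}=\big(H_{e_1+e_2}^{f'}H^f\big)^2. \tag{6}$$

The second identity holds because half-turns square to the identity, while $H_{e_1+e_2}H$ is a quarter-turn about $e_3$.

Let $\Phi$ be a closed prenex formula that quantifies $b_1,\dots,b_\ell$ in this order. By adding dummy variables, we may assume that its quantifier-free part has size at most $\ell$ over $\wedge$ and $\neg$. Let $\Phi_j$ be $\Phi$ without its first $j$ quantifiers.

We build programs $F_j$ over $C_{j+1},\dots,C_\ell$ and the work features. When prefixed with the intercept and the encoding of $b_1,\dots,b_j$, the list $F_j$ will be a sequence of gates computing $\Phi_j(b_1,\dots,b_j)$.

The program $F_\ell$ comes from (4)–(6). Given $F_j$, the two programs

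$$\langle C_j{:}0\rangle\times F_j\qquad\text{and}\qquad\langle C_j{:}2^j/\sqrt\Lambda\rangle\times F_j$$

compute $\Phi_j$ for $b_j=0$ and $b_j=1$. We obtain $F_{j-1}$ by combining them with (6), as a conjunction or a disjunction according to the quantifier. The new constant gates are prefixed with zeros for $C_j,\dots,C_\ell$. The control part is then constant within every occurrence of a gate, as Proposition 6.1 requires.

Each connective or quantifier uses at most four copies of earlier programs and a constant number of gates. Hence $F_0$ has $2^{O(\ell)}$ gate occurrences and size polynomial in $\ell+L$. Prefixed with the intercept, it implements $H^\Phi$ with error $2^{O(\ell)}/\Lambda$.

## 7. RELATED WORK

**Learning over joins.** Factorized learning has been developed for batch gradients [15, 18, 1] and bulk linear algebra [7]. Jayaram et al. [13] solve regression over two-table joins in input-sparsity time. These methods compute order-independent quantities and remain the better choice when the least squares optimum is wanted. We compute the order-dependent iterate of a scan such as that of Bismarck [9].

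**Skipping gradient steps.** Karampatziakis and Langford [14] give closed forms for presenting a single example many times. They use the fact that the updates stay parallel to the example and feed back through its squared norm. Proposition 3.1 extends this observation to rows of which only a part is fixed, and makes it compositional.

Multipoint evaluation is a standard way to shorten products of polynomial matrices [5], and our split into early and late nodes follows meet-in-the-middle [11]. Square-root degree reduction is classical for powers and exponentials [17]. Proposition 3.3 provides it for a product of non-commuting steps.

**Hardness of predicting gradient descent.** Chatziafratis, Roughgarden, and Wang [6] encode polynomial-space computation in many passes of online gradient descent for soft-margin support vector machines. Their updates are nonlinear. For the squared loss on an explicit dataset, repeated passes reduce to matrix powering. Theorem 3.5 needs only linear updates and one pass, and the hardness comes from the join.

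The closest algebraic result is the PSPACE-completeness of compressed word problems in wreath products $G\wr\mathbb Z$ for finite non-solvable $G$ [3]. The weight $s$ plays a role like that of the $\mathbb Z$-coordinate there. The logic in Section 6.3 is from [2, 8]. The new work is to obtain rotations and bit access from dissipative least squares steps. That construction was suggested by geometric phases [4] and by stepwise charging of capacitors [19].

## 8. CONCLUSIONS AND FUTURE WORK

A least squares SGD epoch in lexicographic order can be pushed past a join, with a univariate transfer matrix in place of the cofactor matrix. For a fixed number of features, the operation count is near-linear for two relations. It is also near-linear in the ordered factorization for one-hot features. The general problem is PSPACE-complete.

We do not know whether the exponents $1/2$ and $1/3$ are optimal, or whether the hardness persists for Cartesian products or for a fixed number of features. Extending the algorithms to branching d-trees with caching is also open. Our upper bounds are operation counts over the reals. We have not implemented the algorithms or analyzed their polynomial arithmetic in floating point.

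## APPENDIX

### A. PROOFS

**Proof of Proposition 3.1.** Rule 1 is composition. For Rule 3, if $s=0$ and $u=0$, then $u$ stays zero and (2) is the SGD step.

For Rule 2, put $w=\|\tilde a\|^2$. Run (2) on the rows $b$ of $F$ with parameter $s+w$, starting from $(0,u+\theta\cdot a,\theta)$. Let $(\sigma',u',\theta')$ be its current state. Since $a$ and $b$ have disjoint supports, at all times

$$\theta'\cdot a=\theta\cdot a,\qquad u'=u+\theta\cdot a-(s+w)\sigma'.$$

We claim that the run on the rows $a+b$ with parameter $s$ is in state $(\sigma+\sigma',u-s\sigma',\theta'-\sigma'\tilde a)$ at the same time. This holds initially. If it holds before a row, then this run computes

$$r=\alpha\big(u-s\sigma'+(\theta'-\sigma'\tilde a)\cdot(a+b)\big)=\alpha(u'+\theta'\cdot b),$$

which is also the value of $r$ in the run on $F$. The updates $\sigma':=\sigma'+r$ and $\theta':=\theta'-r\tilde b$ change the claimed state by $(r,-sr,-r(\tilde a+\tilde b))$, as (2) requires. $\square$

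**Proof of Theorem 3.2.** By Proposition 4.1, it suffices to bound $\Sigma=\sum_g\min\{|\Omega(g)|,\mathrm{out}(g)\}$.

1\. By Cauchy–Schwarz and (1), $\Sigma\le\sum_g\sqrt{\mathrm{in}(g)\mathrm{out}(g)}\le\sqrt{|E|hm}$.

2\. Each term of $\Sigma$ is at most $W$.

3\. Let $j=\lceil k/2\rceil$. Let $V_i$ consist of the product nodes for $A_i$ and the nodes of the union trees directly above them.

Suppose $A_i$ occurs in one of $R_1,\dots,R_j$. Then these relations cover $A_1,\dots,A_i$. Each path from the root to $V_i$ is a prefix of a path that spells a tuple of $\pi_{A_1,\dots,A_i}Q(\mathbf D)$. Therefore $\sum_{g\in V_i}\mathrm{in}(g)\le h|\mathbf D|^j$.

Otherwise $A_i,\dots,A_\nu$ occur only in $R_{j+1},\dots,R_k$. These relations then cover $U=key(A_i)\cup\{A_i,\dots,A_\nu\}$. Each path from $V_i$ to $\langle\rangle$ is a suffix of a path that starts at the top of a union of $A_i$-values. Such paths correspond to the tuples of $\pi_UQ(\mathbf D)$. Therefore $\sum_{g\in V_i}\mathrm{out}(g)\le h|\mathbf D|^{k-j}$.

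Summing over $i$ gives $\Sigma=\tilde O(|\mathbf D|^j)$. In both cases $key(A_i)\cup\{A_i\}$ is covered by at most $j$ relations, so Proposition 2.2 builds $E$ within the same bound. $\square$

**Proof of Proposition 3.3.** Let $t=\sqrt{s_g}\cos(\varphi+\mathrm i\eta)$ and $s=t^2$. For a row $b$ of $g$, let $\xi=(t,\tilde b)$. The number $s_g+\|\tilde b\|^2$ is the weight of a training row, so it is at most 1. Since $|\cos(\varphi+\mathrm i\eta)|^2\le1+\sinh^2\eta$, we get

$$\|\xi\|^2\le1+\sinh^2\eta\le3/2,\qquad \zeta:=|\mathrm{Im}\,t|\le\sinh\eta\le1.05\,\eta .$$

*One step.* For a complex vector $z$, put $y=\xi^\top z$, without conjugation. Then $|\bar\xi^\top z-y|\le2\zeta\|z\|$. Using $\alpha\le1$,

$$\begin{aligned}\|z-\alpha y\xi\|^2&\le\|z\|^2-2\alpha|y|^2+4\alpha\zeta|y|\|z\|+\tfrac32\alpha^2|y|^2\\&\le\|z\|^2-\tfrac\alpha2|y|^2+4\alpha\zeta|y|\|z\|\ \le\ (1+8\alpha\zeta^2)\|z\|^2 .\end{aligned}$$

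The last inequality maximizes over $|y|$. Hence $\|I-\alpha\xi\xi^\top\|\le e^{4\alpha\zeta^2}\le e^{5\alpha\eta^2}$.

*All steps.* Start (2) from a complex unit vector $(\sigma_0,u_0,\theta_0)$, and track $z=(-t(\sigma-\sigma_0),\tilde\theta)$. Since $u=u_0-s(\sigma-\sigma_0)$, a step becomes

$$r=\alpha(\xi^\top z+f),\qquad z:=(I-\alpha\xi\xi^\top)z-\alpha f\xi,$$

where $f=u_0+\theta_0\cdot(b-\tilde b)$ satisfies $|f|\le2$.

Put $\mu=\exp(5\alpha\,\mathrm{out}(g)\eta^2)$. There are $\mathrm{out}(g)\le m$ steps. Throughout, $\|z\|\le(1+3m)\mu\le4m\mu$, and so $|r|\le7m\mu$. At the end,

$$|\sigma|\le1+7m^2\mu,\qquad|u|\le1+\tfrac32\cdot7m^2\mu,\qquad\|\theta\|\le1+4m\mu.$$

These bounds sum to at most $25m^2\mu$. $\square$

**Proof of Theorem 3.4.** We use two facts about interpolation in $d+1$ Chebyshev points on an interval [20, Theorems 8.2 and 15.2].

- If $f$ is analytic and bounded by $B$ inside the Bernstein ellipse with parameter $\varrho>1$, its interpolation error on the interval is at most $4B\varrho^{-d}/(\varrho-1)$.
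- Perturbing the data by at most $\delta$ changes the interpolant on the interval by at most $(1+\frac2\pi\ln(d+1))\delta$.

Both extend to matrices in operator norm, by applying them to $y^\top Tz$ for unit vectors $y,z$. Put $K=25m^2$ and $\Gamma=6mK=150m^3$.

*Interpolation error.* Let $g$ be late and $M=\mathrm{out}(g)$. If $d(g)=M$, interpolating $T_g$ is exact. Otherwise take $\eta=\frac12\sqrt{\lambda/(\lambda+\alpha M)}$. The curve $s_g\cos^2(\varphi+\mathrm i\eta)$ is the Bernstein ellipse of $[0,s_g]$ with $\varrho=e^{2\eta}$. By the maximum principle, the bound of Proposition 3.3 holds inside it. We have

$$5\alpha M\eta^2\le\tfrac54\lambda,\qquad2\eta\,d(g)\ge3\lambda,\qquad\frac4{\varrho-1}\le\frac2\eta\le4\sqrt{1+m}\le6m.$$

The interpolation error is therefore at most $\Gamma e^{-\lambda}$.

*Propagation.* Let $\delta_j$ be the largest error of a node whose longest path to $\langle\rangle$ has at most $j$ edges. The error is measured on $\Omega(g)$ for early nodes and on $[0,s_g]$ for late nodes. Then $\delta_0=0$.

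Suppose $\delta_{j-1}\le1$. Proposition 3.3 with $\eta=0$ gives $\|T_F(s)\|\le K$ on $[0,s_F]$. Rule 1 thus produces error at most $(2K+1)\delta_{j-1}$. Rule 2 multiplies the child's matrix on each side by a matrix of norm at most 2 and adds an exact matrix, so it produces error at most $4\delta_{j-1}$. Both are at most $3K\delta_{j-1}$. Interpolation amplifies this by at most $2m$, since $d(g)\le m$. Hence

$$\delta_j\le\Gamma(\delta_{j-1}+e^{-\lambda}).$$

By induction and (3), $\delta_j\le(2\Gamma)^je^{-\lambda}\le\varepsilon$ for all $j\le h$.

*Cost.* By (3), $d(g)+1=O(\lambda+\sqrt{\lambda\alpha\,\mathrm{out}(g)})$. Using $\min\{x,y\}\le x^{1/3}y^{2/3}$, then Hölder's inequality and (1),

$$\begin{aligned}\sum_g\min\{\mathrm{in}(g),d(g)+1\}&=O\Big(\lambda|E|+\sum_g\big(\lambda\alpha\,\mathrm{in}(g)\,\mathrm{out}(g)\big)^{1/3}\Big)\\&=O\big(\lambda|E|+|E|^{2/3}(\lambda\alpha hm)^{1/3}\big).\end{aligned}$$

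Proposition 4.1 completes the proof. $\square$

**Proof of Proposition 6.1.** The list consists of a *loop* followed by a *cleanup*. Put $\gamma=P^{-2}$, so that $\kappa=\gamma^2/L$.

1\. (*The loop.*) For $0\le j<P$, write $j/P=\sum_{l=1}^Lj_l2^{-l}$ in binary. Let $z_p(j)$ have coordinates $(p,l)$ equal to $j_l2^{-l}$ and all other coordinates zero.

Let $(j,j')$ traverse the square

$$(0,0)\to(P-1,0)\to(P-1,P-1)\to(0,P-1)\to(0,0),$$

listing the $P$ integer points of each side. At the $i$-th point, for $1\le i\le4P$, define

$$z_i=z_p(j)+z_q(j'),\qquad\xi_i=(je_p+j'e_q)/P.$$

The loop is the list $\gamma z_1,\dots,\gamma z_{4P}$. Each side is a product of $L$ two-element unions and fixed values, so the loop has a program of size $O(L)$.

We have $\|z_i\|\le1$ and $\iota^\top(0,z_i)=\xi_i/\sqrt L$. With $\xi_0=0$, we also have $\|\xi_i-\xi_{i-1}\|\le1/P$ and $\xi_{4P}=0$.

Consider $A=\sum_i\xi_i(\xi_i-\xi_{i-1})^\top$. Summing along the sides gives $A_{pq}=-A_{qp}=(1-1/P)^2$. Each diagonal entry is half the sum of the squared increments of its coordinate, and so is at most $1/P$. Thus

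$$A=-J_{pq}+O(1/P). \tag{7}$$

2\. (*Freezing the work parameters.*) Start from $\iota\psi$ with $\|\psi\|=1$. After $i$ steps, let $\vartheta_i$ be the work parameters and let $u_i$ be the inner product of the control parameters with $c$. Put $\beta=s/4\in[1/4,1/2]$. The residuals $r_i$ satisfy

$$r_i=u_{i-1}+\gamma z_i\cdot\vartheta_{i-1},\qquad u_i=u_{i-1}-\beta r_i,\qquad\vartheta_i=\vartheta_{i-1}-\tfrac14\gamma r_iz_i .$$

Steps do not increase the norm, so $\|\vartheta_i\|\le1$. Moreover $u_0=0$, and $u_i$ is a convex combination of $u_{i-1}$ and $-\gamma z_i\cdot\vartheta_{i-1}$. Hence $|u_i|\le\gamma$, $|r_i|\le2\gamma$, and $\|\vartheta_i-\vartheta_0\|\le2P\gamma^2$.

Define $\bar u_i,\bar r_i$ by the same recurrences, with $\gamma z_i\cdot\vartheta_{i-1}$ replaced by

$$f_i=\gamma z_i\cdot\vartheta_0=\gamma\,\xi_i\cdot\psi/\sqrt L.$$

This changes each input by at most $2P\gamma^3$. By the same convexity argument,

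$$|u_i-\bar u_i|\le2P\gamma^3,\qquad|r_i-\bar r_i|\le4P\gamma^3. \tag{8}$$

3\. (*The effect of the loop.*) With $\bar r_0=f_0=0$, we have $\bar r_i=(1-\beta)\bar r_{i-1}+f_i-f_{i-1}$. It follows that $|\bar r_i|\le4\gamma/(P\sqrt L)$, and that

$$\beta\bar r_i=(f_i-f_{i-1})-(1-\beta)(\bar r_i-\bar r_{i-1}).$$

Multiply this identity by $\xi_i$ and sum over $i$. The first term gives $\gamma A\psi/\sqrt L$. For the second, summation by parts gives

$$\sum_i\xi_i(\bar r_i-\bar r_{i-1})=-\sum_i(\xi_i-\xi_{i-1})\bar r_{i-1}=O\big(\gamma/(P\sqrt L)\big).$$

Together with (7), this yields $\sum_i\bar r_i\xi_i=\frac{\gamma}{\beta\sqrt L}\big(-J_{pq}\psi+O(1/P)\big)$. By (8), the parameters $\theta$ after the loop satisfy

$$\iota^\top\theta=\psi-\frac{\gamma}{4\sqrt L}\sum_ir_i\xi_i=\psi+\frac\kappa sJ_{pq}\psi+O\Big(\frac\kappa P\Big)+O\Big(\frac{P^2\gamma^4}{\sqrt L}\Big).$$

Since $P^2\gamma^4/\sqrt L=\kappa\sqrt L/P^2\le\kappa/P$ and $\kappa^2\le\kappa/P$, we obtain

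$$\iota^\top\theta=\mathrm{Rot}_{pq}(\kappa/s)\psi+O(\kappa/P). \tag{9}$$

4\. (*The cleanup.*) Let $\mathcal U$ be spanned by $(c,0)$ and the work vectors orthogonal to the range of $\iota$. After the loop, the control parameters are a multiple of $c$. Thus $\theta-\iota\iota^\top\theta$ lies in $\mathcal U$ and has norm at most 1.

One cleanup pass lists the work vector $0$ and the vectors $e_{(o,l)}-e_{(o,1)}$ for $o\in\{1,2,3\}$ and $2\le l\le L$. The resulting rows $x_i$ lie in $\mathcal U$, and there are at most $3L$ of them. The pass therefore fixes the range of $\iota$ pointwise and preserves $\mathcal U$.

Let $y\in\mathcal U$ and $B=\max_i|x_i\cdot y|$. The row $(c,0)$ shows that the control part of $y$ has norm at most $B$. The other rows give $|y_{(o,l)}-y_{(o,1)}|\le2B$. Each of the three work blocks has mean zero, so its squared norm is at most $\sum_l(y_{(o,l)}-y_{(o,1)})^2\le4LB^2$. Hence $\|y\|^2\le13LB^2$.

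Let $r_i$ now denote the residuals of a pass started at $y$. Since $\alpha|x_i\cdot x_j|\le1$, we have $B\le\sum_i|r_i|$, and thus $B^2\le3L\sum_ir_i^2$. Step $i$ lowers the squared norm by $\alpha r_i^2(2-\alpha\|x_i\|^2)\ge r_i^2/4$. A pass therefore multiplies $\|y\|^2$ by at most $1-1/(156L^2)$.

After $O(L^3)$ passes, the component in $\mathcal U$ has norm at most $\kappa/P=2^{-O(L)}$. The other component is unchanged, and (9) gives the claim. $\square$

**Proof of Theorem 3.5.** 1\. (*Membership.*) The join can be enumerated lexicographically in polynomial space, by testing all assignments over the active domain. Simulate the steps with rounding. The steps do not increase distances, so rounding errors only add up. Since $\log m$ is polynomial in the input length, polynomially many bits suffice.

2\. (*Hardness for programs.*) Deciding the truth of a closed quantified Boolean formula $\Phi$ is PSPACE-complete. Apply Section 6, choosing $L=\Theta(\ell)$ large enough that $\Lambda\ge4^{\ell+1}$ and the error $2^{O(\ell)}/\Lambda$ is at most $1/10$. The resulting program has $m=2^{O(\ell)}$ rows. Its features are dyadic rationals with $O(\ell)$ bits. The repetition counts require $O(\ell)$ bits of $\pi$, so the construction takes polynomial time.

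Start from the rational unit vector $\tilde\theta=\iota e_2$. Since $He_2=-e_2$, the epoch ends within $1/10$ of $-\tilde\theta$ if $\Phi$ is true, and within $1/10$ of $\tilde\theta$ otherwise. Halve the features, set $\alpha=1$, and append a zero label.

3\. (*From programs to path joins.*) Let the program have $v$ nodes. The variables $K_i$ will hold node names and own no coordinates. We use two kinds of relations.

- A *choice relation* contains $(g,1,F)$ and $(g,2,G)$ for each node $g=F\cup G$, and $(g,1,g)$ for every other node. Its middle variable owns no coordinates.
- The *value relation* for a feature or label $A$ contains $(g,a,F)$ for each node $g=\langle A{:}a\rangle\times F$. Its middle variable is $A$.

List the value relations in the order of the program's variables. Put $v$ choice relations before each of them and after the last. Restrict the first relation to $K_0=\text{root}$.

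Join tuples then correspond bijectively to the complete paths of the program. Two join tuples first differ at a choice value. Lexicographic order is therefore the order of the program's list, and the epoch is unchanged. The database has polynomial size.

4\. (*Exponential Time Hypothesis.*) By sparsification [12], the hypothesis gives a constant $c_0>0$ such that satisfiability of 3-CNF formulas of size $\ell$ cannot be decided in time $2^{c_0\ell}\,\mathrm{poly}(\ell)$. On the existential closure of such a formula, our reduction produces an input of polynomial length with $m\le2^{C\ell}$, for an absolute constant $C$. The claim follows with $c=c_0/C$. $\square$
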